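\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{\bf Theorem}[section]
\newtheorem{pro}[theo]{\bf Proposition}
\newtheorem{cor}[theo]{\bf Corollary}
\newtheorem{defi}[theo]{\bf Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{\bf Remark}
\def\R{\mathbb R}
\def\dx{{\Delta x}}
\def\Um{\mathbf U}
\def\Mm{\mathbf M}
\def\cL{\mathcal L}
\def\cN{\mathcal N}
\def\eps{\varepsilon}
\def\vp{\varphi}

\begin{document}

\title{Finiteness of switchings for analytic isotropic\\ control problems on stratified domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal control problems on a stratified domain of $\R^N$ in which each stratum has its own isotropic speed, running cost and discount factor. We assume that the data are real analytic and that the stratification is polyhedral in local analytic coordinates. We prove that an optimal trajectory changes stratum finitely many times, and consists of analytic arcs, on every bounded time interval on which moving is uniformly better than stopping. For minimum time problems this covers the whole trajectory up to the target. There is no restriction on the dimension and no transversality assumption on the trajectory. The same proof shows that shortest paths in analytic Riemannian manifolds with corners are piecewise analytic. As an application, for such minimum time problems on polyhedral stratifications, with meshes adapted to the defining hyperplanes, the semi-Lagrangian scheme of Cacace and Camilli has error $O(h|\log h|+(\dx/h)^4)$ at each point.
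\end{abstract}

\section{Introduction}
When the dynamics and the cost of a control problem jump across submanifolds, a trajectory may pass from one submanifold to another infinitely often in a bounded time. This Zeno phenomenon is one of the basic difficulties of control on stratified domains. The theory started by Bressan and Hong \cite{BH} and developed in \cite{BW,BC,BCbook} characterizes the value function without deciding whether optimal trajectories behave in this way. On the other hand, the maximum principle for regional problems in \cite{BBT} is obtained by assuming that they do not.

In \cite{CC}, Cacace and Camilli introduced a semi-Lagrangian scheme for stratified problems, and implemented it for isotropic data: on each stratum one can move in any tangent direction, with a speed and a cost that depend only on the position. The trajectories they compute consist of a few regular arcs, which enter a fast stratum, follow it and leave it. This suggests asking whether isotropy forces such a structure. Analyticity alone does not, as is known from the chattering solutions of Fuller's problem (see \cite{ZB}).

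In this paper, we show that isotropy and analyticity together do. An optimal trajectory is a finite concatenation of analytic arcs, each contained in one stratum, as long as moving is uniformly better than stopping (Theorem \ref{main}). For minimum time problems this condition always holds up to the arrival. Any number of strata, of any dimension, may meet at a point, provided that they can be straightened by an analytic change of variables. The trajectory may be tangent to them to any order. The conclusion fails for $C^\infty$ isotropic data, and also for piecewise constant anisotropic data.

The closest results known to us concern shortest paths. For piecewise constant weights on polygons, their structure is described in \cite{MP}. Albrecht and Berg \cite{AB} proved that a geodesic in Euclidean space with one analytic obstacle has locally finitely many switch points, and two obstacles in $\R^3$ are studied in \cite{Ya}. Our argument gives this conclusion for any analytic metric and any finite number of transversal obstacles, in any dimension (Corollary \ref{corners}).

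The proof builds the Taylor series of the trajectory one term at a time, without knowing which strata it visits. At each order we use a monotonicity formula of the kind introduced by Weiss \cite{We} for the obstacle problem. It is available because, for isotropic data, all the strata share the same kinetic energy. We then show that the series converges and that the remainder vanishes. This overall plan resembles Ballard's proof of uniqueness for analytic mechanical systems with unilateral constraints \cite{Ba}. In our problem, however, the initial position and velocity do not determine the trajectory.

We then return to the scheme of \cite{CC}. Error estimates are known on junctions and networks \cite{GK,CFF}, for regular minimum time problems \cite{AL}, and, with order $1/2$, for eikonal equations whose discontinuities satisfy a one-sided condition that excludes thin fast strata \cite{DE}. For analytic isotropic minimum time problems on polyhedral stratifications, and meshes adapted to the defining hyperplanes, we prove the pointwise bound $C_x(h|\log h|+(\dx/h)^4)$. With $h=\dx^{4/5}$ this is order $4/5$, up to a logarithm. By comparison, the consistency error $h+\dx/h$ in \cite{CC} is at best of order $1/2$.

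Section \ref{sec:problem} describes the control problem and states the main theorem, which is proved in Section \ref{sec:proof}. The error estimate is obtained in Section \ref{sec:scheme}, and Section \ref{sec:examples} contains the counterexamples and some comments.

\section{Isotropic control problems on stratified domains}\label{sec:problem}
A finite family of affine hyperplanes divides $\R^N$ into \emph{cells}. These are the nonempty sets obtained by choosing, for each hyperplane, either the hyperplane itself or one of its open sides, and intersecting. The next definition is an analytic counterpart of the regular stratifications of \cite{BC}.

\begin{defi}
A stratification is a finite partition of $\R^N$ into connected submanifolds $\Mm_j$, called strata. We say that it is
\begin{itemize}
\item[(i)] polyhedral if, for some finite family of hyperplanes, every stratum is a union of cells and is open in its affine hull;
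\item[(ii)] analytically polyhedral if every point is the origin of a real analytic chart in which the strata are unions of cells of a finite family of hyperplanes through $0$.
\end{itemize}
\end{defi}

Clearly (i) implies (ii). We set $K_j=\overline{\Mm_j}$ and $L(x)=\{j: x\in K_j\}$. Each stratum has a speed $b_j$, a running cost $\ell_j$ and a discount factor $c_j$. We assume that
\begin{itemize}
\item[{[H0]}] the stratification is analytically polyhedral;
\item[{[H1]}] $b_j,\ell_j:\R^N\to\R$ are bounded and Lipschitz, $b_j\ge\bar b>0$, and the $c_j$ are positive constants;
\item[{[H2]}] $b_j$ and $\ell_j$ are real analytic in a neighborhood of $K_j$.
\end{itemize}
A trajectory is a Lipschitz curve $X:[0,\infty)\to\R^N$, together with a measurable probability vector $\mu(t)$ supported in $L(X(t))$, such that $|\dot X|\le\sum_j\mu_jb_j(X)$ a.e. The value function is
\[
\Um(x)=\inf_{X(0)=x}\int_0^\infty e^{-\Theta(t)}\sum_j\mu_j(t)\ell_j(X(t))\,dt,\qquad \Theta(t)=\int_0^t\sum_j\mu_j(s)c_j\,ds .
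\]
The velocity of a Lipschitz curve is a.e.\ tangent to the stratum where the curve lies. Hence this is the convexified problem of \cite{CC} for the dynamics $b_j(x)a$, with $a$ in the unit ball of the tangent space to $\Mm_j$. We introduce the costs per unit length
\[
f_j(x,r)=\frac{\ell_j(x)-c_jr}{b_j(x)},\qquad f(x)=\min_{j\in L(x)}f_j(x,\Um(x)).
\]

\begin{pro}\label{basic}
Assume {\rm[H1]}. Then $\Um$ is bounded and Lipschitz, $f\ge0$, and there is an optimal trajectory from every point. For every Lipschitz curve $\xi$ in $K_j$,
\begin{equation}\label{sub}
\Big|\frac d{dt}\Um(\xi)\Big|\le f_j(\xi,\Um(\xi))\,|\dot\xi|\qquad\text{a.e.},
\end{equation}
and for every optimal trajectory $X$,
\begin{equation}\label{opt}
-\frac d{dt}\Um(X)\ge f(X)\max\{|\dot X|,\bar b\}\qquad\text{a.e.}
\end{equation}
\end{pro}
\begin{proof}
Existence follows from the usual compactness of trajectories of a bounded upper semicontinuous inclusion with compact convex values. Every segment can be travelled at speed $\bar b$, so $\Um$ is Lipschitz. Staying at $x$ gives $\Um(x)\le\ell_j(x)/c_j$ for $j\in L(x)$, that is $f\ge0$. The dynamic programming principle, applied to short pieces of $\xi$ travelled in either direction at speed $b_j$, gives \eqref{sub}. Along an optimal trajectory it gives $-\frac d{dt}\Um(X)=\sum_j\mu_jb_j(X)f_j(X,\Um(X))$, and \eqref{opt} follows.
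\end{proof}

The function $f$ is lower semicontinuous, and $\{f=0\}$ is the set of points where stopping forever is optimal. Our main result is the following.

\begin{theo}\label{main}
Assume {\rm[H0]--[H2]}. Let $X$ be an optimal trajectory and let $0<T<\infty$ be such that
\begin{equation}\label{moving}
\inf_{0\le t<T}f(X(t))>0 .
\end{equation}
Then there are times $0=t_0<\dots<t_m=T$ such that, on each interval $(t_{i-1},t_i)$, $X$ remains in a single stratum. After the bi-Lipschitz change of time $ds=|\dot X|\,dt/f(X)$, the functions $X$ and $\Um\circ X$ are analytic on each of these intervals, endpoints included.
\end{theo}

Condition \eqref{moving} holds for every $T$ smaller than the first time at which $X$ reaches $\{f=0\}$.

We say that the problem is of \emph{minimum time type} if $\ell_j\equiv0$ for at least one index and $\ell_j\equiv\bar Uc_j$ for all the indices with $\ell_j\not\equiv0$, where $\bar U>0$ is a constant. The \emph{target} is the union of the sets $K_j$ with $\ell_j\equiv0$. Tests 2 and 4 in \cite{CC} are of this type.

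\begin{cor}\label{mintime}
For a problem of minimum time type satisfying {\rm[H0]--[H2]}, every optimal trajectory reaches the target in finite time, and the conclusion of Theorem \ref{main} holds up to its first arrival.
\end{cor}
\begin{proof}
We have $0\le\Um<\bar U$, and $\Um\circ X$ is nonincreasing. Before the arrival, $f(X)$ is therefore at least $(\bar U-\Um(X(0)))\min_j(c_j/\sup b_j)>0$. By \eqref{opt}, the arrival time is finite.
\end{proof}

\section{The analytic expansion of an optimal trajectory}\label{sec:proof}
We deduce Theorem \ref{main} from a local statement. Fix a finite family of hyperplanes through $0$. Until the end of the proof of Theorem \ref{local}, $(K_j)$ denotes a finite family of closures of its cells. Repetitions are allowed, and these convex cones need not cover $\R^N$. Let
\[
\cL_j(x,v,r)=\tfrac12\,g(x)v\cdot v+V_j(x,r),
\]
where the symmetric matrix $g$ and the functions $V_j$ are analytic near the origin, and $g(0)$ is the identity.

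A \emph{model} is a pair of functions $P(t)\in\R^N$, $Q(t)\in\R$, analytic near $t=0$ and vanishing there. Given a model, we set
\[
\pi=g(P)\dot P,\quad q_j=\cL_j-\dot Q,\quad p_j=D_x\cL_j+(\partial_r\cL_j)\,\pi-\dot\pi,\quad \vp_j(t,z)=q_j(t)+p_j(t)\cdot z ,
\]
where $\cL_j$ and its derivatives are evaluated at $(P,\dot P,Q)$.

\begin{theo}\label{local}
Let $B$ be a small ball centered at $0$, and let $W:B\cap\bigcup_jK_j\to\R$ be Lipschitz on each $B\cap K_j$, with $W(0)=0$. Let $\gamma$ be a curve in $B$, defined for small $t\ge0$, such that $\gamma(0)=0$ and $\gamma$, $W\circ\gamma$ are Lipschitz. Assume that
\begin{itemize}
\item[(a)] $\frac d{dt}W(\xi)\le\cL_j(\xi,\dot\xi,W(\xi))$ a.e., for every $j$ and every Lipschitz curve $\xi$ in $B\cap K_j$;
\item[(b)] $\frac d{dt}W(\gamma)\ge\cL_{j(t)}(\gamma,\dot\gamma,W(\gamma))$ a.e., for a measurable index $j(t)$ with $\gamma(t)\in K_{j(t)}$ for all $t$.
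\end{itemize}
Then $(\gamma,W\circ\gamma)$ coincides with a model on some interval $[0,t_1]$, and $\gamma((0,t_1])$ lies in a single cell $\Gamma$. Moreover, for some $j$ with $\Gamma\subset K_j$, we have $q_j=0$ and $p_j\perp\Gamma$.
\end{theo}

The distance between $\gamma$ and a model is measured by
\[
y=\gamma-P,\qquad D=\frac{|y|^2}{t},\qquad E=W(\gamma)-Q-\pi\cdot y,\qquad G=E-\frac12D .
\]
We also write $\vp(t)=\vp_{j(t)}(t,y(t))$. Inequalities are meant for almost every sufficiently small $t>0$. The constants $C,c>0$ may depend on the model, and they depend on the auxiliary parameter $\eta$ only when written $C_\eta$. How small $t$ has to be may depend on $\eta$.

We often use the following fact. A function $\alpha\not\equiv0$ which is analytic in $\sqrt t$ is asymptotic to a multiple of a nonnegative power of $t$. Hence it has a constant sign, and $|\alpha(s)|\le2|\alpha(t)|$, for $0<s\le t$ small.

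\begin{pro}\label{two}
For any model and any fixed $\lambda\ge1$,
\begin{equation}\label{energy}
\frac d{dt}\Big(E-\frac\lambda2D\Big)\ge\frac14\Big|\dot y-\frac{\lambda y}t\Big|^2-\frac{\lambda(\lambda-1)}2\,\frac Dt+\vp-C(D+|E|).
\end{equation}
If $z$ is Lipschitz on $[0,t]$, with $z(t)=y(t)$, $|z(s)|\le C_0s$ and $P(s)+z(s)\in K_j$ for a fixed $j$, then
\begin{equation}\label{compare}
E(t)\le\int_0^t\Big(\frac12|\dot z|^2+\vp_j(s,z)\Big)ds+Ct\int_0^t\big(|\dot z|^2+|\vp_j(s,z)|\big)ds ,
\end{equation}
where $C$ depends on $z$ only through $C_0$.
\end{pro}
\begin{proof}
Let $\xi=P+z$ and $e=W(\xi)-Q-\pi\cdot z$. Taylor's formula gives
\[
\cL_j(\xi,\dot\xi,W(\xi))-\frac d{ds}(Q+\pi\cdot z)=\frac12|\dot z|^2+\vp_j(s,z)+O\Big(s|\dot z|^2+\frac{|z|^2}s+|e|\Big).
\]
By (a), $\dot e$ is at most the right-hand side. We remove the term $C|e|$ by the integrating factor $\exp(-C\int_0^s\operatorname{sgn}e)=1+O(t)$. Since $\int_0^t|z|^2/s\le t\int_0^t|\dot z|^2$, we obtain \eqref{compare}.

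For $z=y$ and $j=j(t)$, (b) shows that $\dot E$ is at least the right-hand side. We subtract $\frac\lambda2\dot D$, complete the square, and use $t|\dot y|^2\le2t|\dot y-\lambda y/t|^2+2\lambda^2D$. This gives \eqref{energy}.
\end{proof}

For all the curves $z$ used below, $C_0$ can be chosen independently of $t$ and of the auxiliary parameters.

Set $I(t)=\int_0^t|\dot y-y/s|^2ds$. Since $(y/t)'=(\dot y-y/t)/t$, the Cauchy--Schwarz inequality on dyadic intervals shows that
\begin{equation}\label{hardy}
I(s)\le As^2\ \text{ for all }s\le t\quad\Longrightarrow\quad v=\lim_{s\to0}\frac{y(s)}s\ \text{ exists and }\ \Big|\frac{y(t)}t-v\Big|\le C\sqrt{At}.
\end{equation}
We first prove that $\gamma$ has an initial velocity.

\begin{pro}\label{first}
There is a model with $P(t)=vt$ and $|E|+D=O(t^2)$.
\end{pro}
\begin{proof}
Let $V_*=\liminf_{t\to0}V_{j(t)}(0,0)$, and start from the model $P=0$, $Q=V_*t$. Call a time $t$ cheap if $V_{j(t)}(0,0)=V_*$. Then \eqref{energy} with $\lambda=1$ gives
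\[
\dot G\ge\tfrac14\dot I+c\,\mathbf 1_{\{t\text{ not cheap}\}}-Ct .
\]
At a cheap time, \eqref{compare} with $z(s)=s\gamma(t)/t$ gives $G(t)\le C_1t^2$. Hence $G-C_1t^2$ is increasing wherever it is positive, and it cannot be positive before a small cheap time. Thus $G\le C_1t^2$ near $0$.

Since $G(0^+)=0$, integration yields $I+|G|=O(t^2)$. By \eqref{hardy}, $\gamma=vt+O(t^{3/2})$ for some $v$. Moreover
\[
W(\gamma)=V_*t+\frac{|\gamma|^2}{2t}+O(t^2)=\Big(V_*+\frac{|v|^2}2\Big)t+v\cdot(\gamma-vt)+O(t^2).
\]
The model $P=vt$, $Q=(V_*+|v|^2/2)t$ has $\pi=v+O(t)$, so it has the required property.
\end{proof}

For an integer $n\ge1$, we say that a model has \emph{order} $n$ if $|E|+D=o(t^n)$. We now fix such a model and set
\[
k=1+\frac n2,\qquad\text{so that}\qquad y=o(t^{k-1/2}),\qquad 2k-1=n+1 .
\]
Our aim is to improve the order by one. To this end, we describe the cones $K_j$ as seen from $P(t)$.

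Write $K_j$ by means of finitely many inequalities $\nu\cdot x\ge0$, where the vectors $\nu$ are normal to the given hyperplanes. By analyticity, either $\nu\cdot P=O(t^k)$ or $|\nu\cdot P|\ge ct^{k-1/2}$. Let $\Pi_j(t)$ be the polyhedron defined by the inequalities $\nu\cdot z\ge-\nu\cdot P(t)$ of the first kind. If some $\nu\cdot P$ of the second kind is negative, or if $\Pi_j(t)$ is empty for small $t$, then $j(t)\ne j$ for small $t$, and we discard $j$. For the remaining indices, there is $\eps_0>0$ such that
\begin{equation}\label{admissible}
P(t)+z\in K_j\iff z\in\Pi_j(t),\qquad\text{whenever }|z|\le\eps_0t^{k-1/2}.
\end{equation}

The recession cone of $\Pi_j(t)$ does not depend on $t$. Let $e_l$ be finitely many vectors that generate it. We call \emph{rays} the curves $v_l(t)=t^ke_l$. We call \emph{vertices}, and also denote by $v_l(t)$, the vertices of the section of $\Pi_j(t)$ by the orthogonal complement of its lineality space. Each possible vertex is a linear function of the numbers $\nu\cdot P(t)$, and its feasibility depends on the signs of analytic functions. For small $t$ the vertices therefore form a fixed list of analytic curves of size $O(t^k)$. Rays and vertices are the \emph{generators} of $j$.

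A \emph{weight} is a nonnegative vector $\theta=(\theta_l)$ whose entries on the vertices sum to one, and we write $|\theta|=\sum_l\theta_l$. By the Minkowski--Weyl theorem, $\Pi_j(t)$ is the set of the points $\sum_l\theta_lv_l(t)$. We have
\[
\vp_j\Big(t,\sum_l\theta_lv_l(t)\Big)=\sum_l\theta_l\alpha_l(t),\qquad
\alpha_l(t)=\begin{cases}\vp_j(t,v_l(t))&\text{for a vertex},\\ t^k\,p_j(t)\cdot e_l&\text{for a ray}.\end{cases}
\]
By Carath\'eodory's theorem, for $j=j(t)$ we can represent $y(t)$ by a weight $\theta$ such that
\begin{equation}\label{weight}
|\theta|\le C(1+t^{-k}|y(t)|)=o(t^{-1/2}).
\end{equation}
A generator is \emph{soft} if $\alpha_l=O(t^n)$, and \emph{hard} otherwise. Thus
\begin{equation}\label{hard}
|\alpha_l|\ge ct^{n-1}\ \text{ for hard vertices},\qquad|\alpha_l|\ge ct^{n-1/2}\ \text{ for hard rays}.
\end{equation}
An index which has not been discarded is \emph{regular} if it has a soft vertex, denoted $v_0$, and $\alpha_l>0$ for all its hard generators. Finally, for $0<\tau\le t$ we use the cut-off function $\chi_\tau(s)=(1-(t-s)/\tau)^+$, $s\in[0,t]$.

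\begin{pro}\label{expensive}
For a model of order $n$, we have $\vp(t)\ge ct^{n-1}$ whenever $j(t)$ is not regular.
\end{pro}
\begin{proof}
Fix an index $j$ which is not regular. If all its hard generators have $\alpha_l>0$, then all its vertices are hard, and the claim follows from \eqref{weight} and \eqref{hard}. Otherwise, for some $c_0>0$, there is a vertex with $\alpha_l\le-4c_0t^{n-1}$ or a ray with $\alpha_l\le-4c_0t^{n-1/2}$. Let $\eta\in(0,1)$ be small, and suppose that $j(t)=j$ and $\vp(t)\le c_0\eta t^{n-1}$ along a sequence of times tending to $0$. From now on $t$ belongs to this sequence.

Consider the finitely many curves $w(s)$ of the form $v_l(s)$ or $v_l(s)+\eta s^{-1/2}v_{l'}(s)$, where $v_l$ is a vertex and $v_{l'}$ is a ray. They lie in $\Pi_j(s)$ and satisfy $|w|+s|\dot w|\le C\eta s^{k-1/2}$. The functions $\vp_j(s,w(s))$ are analytic in $\sqrt s$, so one of them, $m(s)=\vp_j(s,w_*(s))$, is the smallest for all small $s$.

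By \eqref{weight}, $y(t)$ is a convex combination $\sum_w\lambda_ww(t)$. The point $y(t)+\frac\eta2t^{-1/2}v_{l'}(t)$ also lies in the convex hull of the $w(t)$, for every ray $v_{l'}$. Using the negative vertex or the negative ray, we get
\[
m(t)\le-c_0\eta t^{n-1}.
\]
Thus $m$ is asymptotic to a negative multiple of a power with exponent at most $n-1$, and $\int_0^tm\le-t|m(t)|/(2n)$.

Take $\tau=t/(8n)$ and $z=w_*+\chi_\tau\sum_w\lambda_w(w-w_*)$. For small $\eta$ this curve is admissible in \eqref{compare}, by \eqref{admissible}. We have $\int_0^t|\dot z|^2\le C\eta^2t^n$. Since each function $\vp_j(s,w(s))-m(s)$ is nonnegative and at most twice its value at $t$,
\[
0\le\int_0^t(\vp_j(s,z)-m)\,ds\le\tau\,(\vp(t)-m(t))\le\frac{t|m(t)|}{4n}.
\]
Therefore
\[
E(t)\le C\eta^2t^n-\frac{t|m(t)|}{8n}\le\Big(C\eta^2-\frac{c_0\eta}{8n}\Big)t^n .
\]
For small $\eta$, this contradicts $E=o(t^n)$.
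\end{proof}

The next result shows that the error cannot lie strictly between two consecutive orders.

\begin{pro}\label{gap}
A model of order $n\ge2$ satisfies $|E|+D=O(t^{n+1})$.
\end{pro}
\begin{proof}
\emph{Step 1.} Let $j=j(t)$ be regular and let $\theta$ be as in \eqref{weight}. Set
\[
d=\sum_{l\text{ hard}}\theta_l\alpha_l(t)\ge0,\qquad\omega=\sum_{\text{hard rays}}\theta_l,\qquad\bar y=\sum_{\text{soft rays}}\theta_lv_l(t).
\]
For $0<\eta\le1/2$ and $0<\tau\le t/2$, consider
\[
z(s)=v_0(s)+\chi_{(1-\eta)t}(s)\,\bar y+\chi_\tau(s)\Big[\sum_{\text{vertices}}\theta_l\big(v_l(s)-v_0(s)\big)+\sum_{\text{hard rays}}\theta_lv_l(s)\Big].
\]
Then $z(s)\in\Pi_j(s)$ and $z(t)=y(t)$. Moreover $z=v_0$ on $[0,\eta t]$ and $|z|=o(t^{k-1/2})$ on $[\eta t,t]$, so \eqref{admissible} applies.

The second term of $z$ has kinetic energy $|\bar y|^2/(2(1-\eta)t)$, and $|\bar y-y(t)|\le Ct^k(1+\omega)$. The other two terms have kinetic energy at most $Ct^{2k}(1+\omega)^2/\tau$. In $\int_0^t|\vp_j(s,z)|\,ds$, the hard generators contribute at most $\tau d$ and the soft ones at most $Ct^{n+1}|\theta|$. By \eqref{compare} and Young's inequality,
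\begin{equation}\label{stop}
G\le C\eta D+2\tau d+C_\eta\frac{t^{2k}}\tau(1+\omega)^2+Ct^{n+1}|\theta| .
\end{equation}
From \eqref{weight} and \eqref{hard} we obtain
\[
\omega^2\le o(t^{-1/2})\,t^{1/2-n}d=o(1)\,t^{-n}d,\qquad t|\vp-d|\le Ct^{n+1}|\theta|\le\eta D+C_\eta t^{n+1}.
\]
We take $\tau=\eta t$ in \eqref{stop} and rename $\eta$. It follows that, for every $\eta>0$,
\begin{equation}\label{stop2}
G\le\eta(D+t\vp^+)+C_\eta t^{n+1},\qquad t\vp^-\le\eta D+C_\eta t^{n+1}.
\end{equation}
By Proposition \ref{expensive} and $G=o(t^n)$, these inequalities also hold when $j(t)$ is not regular.

\emph{Step 2.} For a function $\psi$, put $\psi^*(t)=t^2\sup_{s\le t}\psi^+(s)/s^2$. Since $n\ge2$, both $D/t^2$ and $G/t^2$ tend to $0$, and $D^*$, $G^*$ are finite. By \eqref{energy} with $\lambda=1$,
\begin{equation}\label{dotG}
\dot G+C|G|\ge\tfrac14\dot I+\vp-CD .
\end{equation}
We multiply by $\exp(C\int_0^t\operatorname{sgn}G)$, integrate, and use the bound for $\vp^-$. This gives
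\[
I+G^-\le C(G^++\eta D^*)+C_\eta t^{n+1}.
\]
Since $y/t\to0$, \eqref{hardy} implies $D^*\le CI^*$. Fixing here a small value of $\eta$, we conclude that
\begin{equation}\label{control}
D+|G|\le C(G^*+t^{n+1}).
\end{equation}

\emph{Step 3.} By \eqref{dotG}, $\vp^+\le\dot G+\vp^-+C(D+|G|)$. Together with \eqref{stop2} and \eqref{control}, this gives
\[
G\le\eta\,t\dot G+C\eta\,G^*+C_\eta t^{n+1}
\]
on an interval $(0,t_0]$. Choose $\eta$ so that $C\eta\le1/4$ and $4\eta(n+1)\le1$. On the open set where $G>G^*/2$ and $G>4C_\eta t^{n+1}$, we then have $t\dot G\ge(n+1)G$. Hence $G/t^{n+1}$ and $G/t^2$ are nondecreasing there.

Suppose that $G(t)\ge\Lambda t^{n+1}$ for some $t\le t_0$ and $\Lambda>4C_\eta$. Let $t'$ maximize $G(s)/s^2$ over $(0,t]$. Then $G(t')=G^*(t')\ge\Lambda(t')^{n+1}$. By the monotonicity just proved, the whole interval $[t',t_0]$ lies in the open set above, and $\Lambda\le G(t_0)/t_0^{n+1}$. Thus $G^+=O(t^{n+1})$, and \eqref{control} concludes the proof.
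\end{proof}

We now identify the next term of the expansion.

\begin{pro}\label{next}
Assume that a model satisfies $|E|+D=O(t^{n+1})$, with $n\ge1$. Then there is a regular index, and $Y=y/t^k$ has a limit $Y_0$ as $t\to0$, which vanishes if $n$ is odd. Moreover there is a model of order $n+1$ whose first component is $P+Y_0t^k$.
\end{pro}
\begin{proof}
\emph{Step 1.} The functions $Y$ and $F=t^{-n-1}E-\frac k2|Y|^2$ are bounded. By \eqref{energy} with $\lambda=k$,
\begin{equation}\label{weiss}
t\dot F\ge\frac14|t\dot Y|^2+R-Ct,\qquad R=\frac{k^2}2|Y|^2+\frac\vp{t^n}-(n+1)\frac E{t^{n+1}} .
\end{equation}
Consider a time with $R(t)\le1$. Then $\vp(t)\le Ct^n$, so $j=j(t)$ is regular by Proposition \ref{expensive}. The weight $\theta$ of $y(t)$ is bounded, and $d=\sum_{\text{hard}}\theta_l\alpha_l(t)\le Ct^n$. By \eqref{hard}, the hard entries of $\theta$ are $O(\sqrt t)$.

Call a weight soft if its hard entries vanish. Let $\theta'$ be the soft weight obtained from $\theta$ by deleting the entries of the hard rays and moving those of the hard vertices to $v_0$. For the soft generators, write
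\[
v_l(s)=s^k\big(\bar v_l+O(\sqrt s)\big),\qquad\alpha_l(s)=s^n\big(\bar\alpha_l+O(\sqrt s)\big).
\]
The first expansion can be differentiated. Define the linear maps $\bar v(\theta)=\sum\theta_l\bar v_l$ and $\bar\alpha(\theta)=\sum\theta_l\bar\alpha_l$, with sums over the soft generators. Then
\begin{equation}\label{limits}
Y(t)=\bar v(\theta')+O(\sqrt t),\qquad t^{-n}\vp(t)=t^{-n}d+\bar\alpha(\theta')+O(\sqrt t).
\end{equation}

Fix another soft weight $\theta''$ and $\eps\in[0,1]$, and let $\tau=t/(n+1)$. We apply \eqref{compare} to the curve whose weight at time $s$ is
\[
\big(1-\eps(1-s/t)\big)\big(\theta'+\chi_\tau(s)(\theta-\theta')\big)+\eps(1-s/t)\,\theta'' .
\]
This curve has size $O(s^k)$, so \eqref{admissible} applies. The hard generators contribute at most $\tau d$ to the integral of $\vp_j$. After the substitution $s=t\sigma$, we find
\[
\frac{E(t)}{t^{n+1}}\le\frac d{(n+1)t^n}+J(\eps)+C\sqrt t,\qquad
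J(\eps)=\int_0^1\Big(\frac12\Big|\frac d{d\sigma}\big(\sigma^k\bar v(\vartheta)\big)\Big|^2+\sigma^n\bar\alpha(\vartheta)\Big)d\sigma,
\]
where $\vartheta(\sigma)=\theta'+\eps(1-\sigma)(\theta''-\theta')$. Since $(n+1)J(0)=\frac{k^2}2|\bar v(\theta')|^2+\bar\alpha(\theta')$, \eqref{limits} turns this into
\begin{equation}\label{defect}
R(t)+(n+1)\big(J(\eps)-J(0)\big)\ge-C\sqrt t .
\end{equation}
Taking $\eps=0$, we see that $R\ge-C\sqrt t$ for all small $t$. By \eqref{weiss}, $F$ has a limit as $t\to0$, and
\begin{equation}\label{finite}
\int_0^{t_0}\big(|t\dot Y|^2+|R|\big)\frac{dt}t<\infty .
\end{equation}

\emph{Step 2.} Let $Y_0$ be a limit point of $Y$. By \eqref{finite}, the oscillation of $Y$ and the essential infimum of $|R|$ on $[t,2t]$ both tend to $0$. Hence there is a sequence of times along which $Y\to Y_0$, $R\to0$, the index is a fixed regular $j$, and $\theta'$ tends to a soft weight $\theta^0$ with $\bar v(\theta^0)=Y_0$.

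Passing to the limit in \eqref{defect}, we get $J'(0)\ge0$ for $\theta'=\theta^0$. After an integration by parts and a division by $\int_0^1\sigma^n(1-\sigma)\,d\sigma$, this reads
\begin{equation}\label{vi}
\bar\alpha(\theta''-\theta^0)\ge k(k-1)\,Y_0\cdot\bar v(\theta''-\theta^0)\qquad\text{for every soft weight }\theta''.
\end{equation}
Suppose that two limit points $Y_0,Y_1$ come from the same index and from weights $\theta^0,\theta^1$ with the same support. Then both weights can be perturbed in the two directions $\pm(\theta^1-\theta^0)$, and \eqref{vi} gives
\[
k(k-1)\,Y_0\cdot(Y_1-Y_0)=\bar\alpha(\theta^1-\theta^0)=k(k-1)\,Y_1\cdot(Y_1-Y_0).
\]
Hence $Y_0=Y_1$. The set of limit points is therefore finite. Since it is also connected, $Y$ converges, and $E/t^{n+1}$ converges to some number $E_0$.

\emph{Step 3.} If $n$ is odd, $k$ is not an integer. By analyticity, $\bar v_l=0$ for the vertices and $\bar\alpha_l=0$ for the soft rays. Doubling the entries of $\theta^0$ on the rays, we get $0\ge k(k-1)|Y_0|^2$ from \eqref{vi}, so $Y_0=0$. In both cases
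\[
\tilde P=P+Y_0t^k,\qquad\tilde Q=Q+t^k\,\pi\cdot Y_0+E_0t^{n+1}
\]
is a model. It satisfies $\tilde y=o(t^k)$ and $\tilde\pi-\pi=O(t^{k-1})$. Consequently
\[
\tilde E=E-E_0t^{n+1}+(\pi-\tilde\pi)\cdot\tilde y=o(t^{n+1}),
\]
and the new model has order $n+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
\emph{Step 1: the series converges.} Propositions \ref{first}, \ref{gap} and \ref{next} give models $(P_n,Q_n)$ of every order $n$. Thus $\gamma$ and $W\circ\gamma$ have asymptotic power series $\hat P$ and $\hat Q$, and the $P_n$ are truncations of $\hat P$.

Let $Z$ be the intersection of those given hyperplanes which contain all the coefficients of $\hat P$, with $Z=\R^N$ if there are none. For large $n$, the inequalities defining $\Pi_j(t)$ are those with $\nu\cdot\hat P=0$. Then $\Pi_j(t)$ is a fixed cone containing $Z$, and its only vertex is $0$.

Some index $j$ is regular for infinitely many $n$. For the corresponding models, $q_j=O(t^n)$ and $p_j\cdot e_l\ge-Ct^{k-2}$ for all rays. Hence $p_j\cdot e=O(t^{k-2})$ for $e\in Z$. Letting $n\to\infty$, we see that $(\hat P,\hat Q)$ is a formal solution of
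\begin{equation}\label{ode}
P\in Z,\qquad q_j=0,\qquad p_j\perp Z .
\end{equation}
Since $g$ is positive definite on $Z$, this is an analytic system of ordinary differential equations which can be solved for $\ddot P$ and $\dot Q$. A formal solution is determined by its initial data, so it is the Taylor series of an analytic solution $(P,Q)$.

For small $t>0$, $P(t)$ lies in a single cell $\Gamma$, which spans $Z$. We have $\Gamma\subset K_j$, because $j$ was not discarded. The model $(P,Q)$ has every order, and it remains to prove that $D$ and $E$ vanish near $0$.

\emph{Step 2: the remainder vanishes.} We use this model, with $n\ge2$ so large that the sets $\Pi_j$ are the above cones and every soft generator has $\alpha_l\equiv0$. Then $\vp=d\ge0$ when $j(t)$ is regular, and $\vp\ge ct^{n-1}$ otherwise. Since $\vp^-=0$, Step 2 of Proposition \ref{gap} now gives
\begin{equation}\label{control2}
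D+|G|\le CG^* .
\end{equation}
The only vertex is $0$ and the soft generators have no cost. Hence, in \eqref{stop}, the last term is absent and $1+\omega$ is replaced by $\omega\le Ct^{-n}\vp$. The function $\vp$ is bounded, so we can take $\tau=ct\sqrt\vp$, or $\tau=t/2$ if $\vp=0$. We obtain
\[
G\le C\eta D+C_\eta t^{-2n}\vp^{3/2}.
\]
This also holds when $j(t)$ is not regular, because the last term is then bounded away from zero.

Fix a small $\eta$. On the open set $\{G>G^*/2\}$, the last inequality and \eqref{control2} give $\vp\ge ct^{2n}G^{2/3}$. Since $G$ vanishes faster than any power of $t$, \eqref{dotG} implies that on this set, for $t\le t_0$,
\begin{equation}\label{extinction}
\dot G\ge ct^{2n}G^{2/3}\ge2G/t .
\end{equation}
Suppose that $G^*(t)>0$ for all $t>0$. Then there are arbitrarily small times $t'$ with $G(t')=G^*(t')>0$. By \eqref{extinction}, $G/t^2$ is nondecreasing from such a time on, so $G=G^*>0$ on all of $(0,t_0]$. Integrating \eqref{extinction}, we get $G^{1/3}\ge ct^{2n+1}$, which contradicts the rapid decay of $G$. Hence $G^*=0$ near $0$, and \eqref{control2} gives $D=E=0$.
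\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{opt}, \eqref{moving} and the Lipschitz continuity of $\Um$, the speed $|\dot X|$ is bounded away from zero on $[0,T]$. Hence the change of time in the statement, which is the classical one of Jacobi and Maupertuis, is bi-Lipschitz. The new curve $\gamma:[0,S]\to\R^N$ satisfies $|\dot\gamma|=f(\gamma)$ and
\[
-\frac d{ds}\Um(\gamma)\ge f(\gamma)|\dot\gamma|=\frac12|\dot\gamma|^2+\frac12f(\gamma)^2 .
\]
On the other hand, by \eqref{sub}, every Lipschitz curve $\xi$ in $\overline{\Mm_j}$ satisfies
\[
\Big|\frac d{ds}\Um(\xi)\Big|\le\frac12|\dot\xi|^2+\frac12f_j(\xi,\Um(\xi))^2 .
\]
Fix $s_0\in[0,S]$ and let $r_0=\Um(\gamma(s_0))$. In the chart at $\gamma(s_0)$ given by [H0], the Euclidean metric becomes an analytic metric $g$. After a linear change of variables, $g(0)$ is the identity. Each $\overline{\Mm_j}$ is a finite union of closed cells, and we give each of these cells the data of $\Mm_j$.

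If $s_0<S$, Theorem \ref{local} applies to $\gamma(s_0+t)$, with $W=r_0-\Um$ and $V_j(x,r)=\frac12f_j(x,r_0-r)^2$. If $s_0>0$, it applies to $\gamma(s_0-t)$, with $W=\Um-r_0$ and $V_j(x,r)=\frac12f_j(x,r_0+r)^2$. On each side of $s_0$, therefore, $\gamma$ and $\Um\circ\gamma$ are analytic and $\gamma$ stays in one stratum. The compactness of $[0,S]$ concludes the proof.
\end{proof}

Since the cones in Theorem \ref{local} need not cover the space, the theorem also applies to obstacles.

\begin{cor}\label{corners}
Let $\Omega$ be a closed subset of an analytic Riemannian manifold. Assume that, in an analytic chart centered at any of its points, $\Omega$ is a finite union of closed convex polyhedral cones. Then every shortest path between two points of $\Omega$, parametrized by arc length, is a finite concatenation of arcs that are analytic up to their endpoints. In particular, in an analytic manifold with corners, a shortest path changes face finitely many times.
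\end{cor}
\begin{proof}
Subdivide the cones into closed cells. On each side of any point of the path, apply Theorem \ref{local} with $V_j=1/2$ and with $W$ the intrinsic distance from that point.
\end{proof}

\section{An error estimate for the semi-Lagrangian scheme}\label{sec:scheme}
In this section the stratification is polyhedral, $K_j=\overline{\Mm_j}$ as in Section \ref{sec:problem}, and $T_j$ is the linear space parallel to $\Mm_j$. We take a triangulation of $\R^N$ with nodes $x_\sigma$ and simplices of diameter at most $\dx$. We assume that it is \emph{adapted}, in the sense that no simplex has points strictly on both sides of one of the defining hyperplanes. Linear interpolation at a point of a closed cell then involves only nodes of that closed cell.

The scheme of \cite{CC} looks for a bounded, continuous, piecewise linear function $u$ such that
\begin{equation}\label{scheme}
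u(x_\sigma)=\min_{j\in L(x_\sigma)}\ \min_{a\in T_j,\ |a|\le1}\Big\{(1-c_jh)\,u\big(x_\sigma+hb_j(x_\sigma)a\big)+h\ell_j(x_\sigma)\Big\}.
\end{equation}
If $h\max_jc_j\le1$, the right-hand side is a monotone contraction. The solution $u_{h,\dx}$ is thus unique and uniformly bounded.

\begin{theo}\label{error}
Consider a polyhedral stratification and an adapted triangulation. Let $0<h\le1/2$, $h\max_jc_j\le1$ and $\dx\le\bar bh/4$.
\begin{itemize}
\item[(i)] Under {\rm[H1]}, $u_{h,\dx}\ge\Um-C\big(h|\log h|+(\dx/h)^4\big)$ in $\R^N$.
\item[(ii)] If moreover {\rm[H2]} holds and the problem is of minimum time type, then for every $x\in\R^N$ there is a constant $C_x$ such that $u_{h,\dx}(x)\le\Um(x)+C_x\,h|\log h|$.
\end{itemize}
The constants do not depend on $h$, $\dx$ or the triangulation. In case (ii), the choice $h=\dx^{4/5}$ gives an error $O(\dx^{4/5}|\log\dx|)$ at each point.
\end{theo}

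For (i) we adapt Krylov's idea of mollifying the solution of a perturbed problem \cite{Kr}. The following result says that thickening the strata has a cost proportional to the thickness.

\begin{pro}\label{thick}
Assume {\rm[H1]}. For small $\delta>0$ there is a Lipschitz function $U_\delta$ such that $|U_\delta-\Um|\le C\delta$ and, for every $x$, $|DU_\delta|\le f(x)+C\delta$ a.e.\ in $B(x,\delta)$.
\end{pro}
\begin{proof}
Suppose first that all the hyperplanes pass through $0$. Let $x_0,\dots,x_p$ be a sequence in which each point is the orthogonal projection of the previous one on one of the hyperplanes. We use the estimate
\[
\sum_i|x_{i+1}-x_i|\le C(|x_0|^2-|x_p|^2)^{1/2}.
\]
Such bounds are known (see \cite{Me,GT}), and we recall a proof by induction on the number of hyperplanes used. We may assume that $x_0$ is orthogonal to their intersection. Split the sequence into consecutive minimal blocks that use all of them, followed by a possibly incomplete block. By induction and Pythagoras' theorem, a block from $x$ to $x'$ has length at most $C(|x|^2-|x'|^2)^{1/2}$. A complete block meets all these hyperplanes, so its length is at least $c|x|$, and therefore $|x'|\le(1-c)|x|$. The estimate follows by summing a geometric series.

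Let $\cN(x)$ be the supremum of the lengths of such sequences starting at $x$. It is a seminorm, and $\cN(x)\ge|\nu\cdot x|+\cN(x-(\nu\cdot x)\nu)$ for every unit normal $\nu$ to one of the hyperplanes. Hence every subgradient $q$ of $\cN$ at a point with $\nu\cdot x>0$ satisfies $\nu\cdot q\ge1$.

The proximal map $\Phi=(\mathrm{Id}+\delta\,\partial\cN)^{-1}$ is $1$-Lipschitz, and $|\Phi-\mathrm{Id}|\le C\delta$. If $\nu\cdot\Phi(\xi)>0$, then $\nu\cdot\xi>\delta$, and so $\nu\cdot x>0$ whenever $|x-\xi|<\delta$. Thus $\Phi$ maps $B(x,\delta)$ into the closure of the cell containing $x$, which lies in $K_j$ for every $j\in L(x)$. By \eqref{sub}, the function $\Um\circ\Phi$ has the required properties.

In general, there is $r>0$ such that the hyperplanes meeting any given ball of radius $2r$ have a common point. Take a partition of unity $\zeta_i$ subordinate to balls of radius $r$, with bounded overlap and bounded gradients. Let $\Phi_i$ be the map associated with the hyperplanes meeting the $i$-th doubled ball, and set $U_\delta=\sum_i\zeta_i\,\Um\circ\Phi_i$. The additional term in the gradient is $\sum_i(\Um\circ\Phi_i-\Um)D\zeta_i=O(\delta)$.
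\end{proof}

\begin{proof}[Proof of Theorem \ref{error}]
We write $u=u_{h,\dx}$, and we may assume that $h$ is small.

(i) Take $\delta=2h|\log h|$ and $w=U_\delta*\varrho$, where $\varrho$ is the probability density proportional to $e^{-|\xi|/h}$. Fix a node $x$, an index $j\in L(x)$ and $|a|\le1$. Let $m=f(x)+C\delta$ be the bound given by Proposition \ref{thick}, and set
\[
A=\int_{B(x,\delta)}|DU_\delta(\xi)+ma|^2\varrho(x-\xi)\,d\xi .
\]
In $B(x,\delta)$ we have $|DU_\delta+ma|^2\le2m(m+a\cdot DU_\delta)$. For $|x'-x|\le Ch$, the density $\varrho(x'-\cdot)$ is comparable with $\varrho(x-\cdot)$ and has mass $O(h)$ outside $B(x,\delta)$. Since $|D\varrho|=\varrho/h$ and $\int D\varrho=0$, we obtain
\[
m+a\cdot Dw(x')\ge cA-Ch,\qquad h|D^2w(x')|\le C\sqrt A+Ch .
\]
Let $\hat w$ be the linear interpolant of $w$, and let $b=b_j(x)$. Then
\[
w(x)-\hat w(x+hba)\le hb\,(m-cA+Ch)+C\frac{\dx^2}h(\sqrt A+h)\le hb\,f_j(x,\Um(x))+Ch\eps,
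\]
where $\eps=\delta+(\dx/h)^4$. Since $\hat w(x+hba)=\Um(x)+O(\delta)$, this gives
\[
w(x)\le(1-c_jh)\,\hat w(x+hba)+h\ell_j(x)+Ch\eps .
\]
Thus $\hat w-C'\eps$ is a subsolution of \eqref{scheme} for large $C'$. It lies below $u$, which proves (i).

(ii) Every node lies in the closure of an open stratum, so from it any other node within distance $\bar bh$ can be reached in one step. Since $\dx\le\bar bh/4$, it follows that
\begin{equation}\label{lip}
|u(x)-u(x')|\le C(|x-x'|+h).
\end{equation}
Choosing $a=0$ in \eqref{scheme}, we see that $u\le0=\Um$ on the target.

By Corollary \ref{mintime} and Theorem \ref{local}, an optimal trajectory reaches the target along finitely many analytic arcs $\gamma:[0,S]\to\R^N$ with the following properties. The set $\gamma((0,S))$ lies in a cell $\Gamma\subset K_j$, and $|\dot\gamma|\ge\bar f>0$. With $r(s)=\Um(\gamma(s))$ and $V=f_j^2/2$,
\begin{equation}\label{EL}
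\dot r=-\tfrac12|\dot\gamma|^2-V(\gamma,r),\qquad D_xV(\gamma,r)-\partial_rV(\gamma,r)\dot\gamma-\ddot\gamma\ \text{ is normal to }\Gamma .
\end{equation}
It suffices to prove, for one such arc and $e\ge0$, that
\begin{equation}\label{arc}
u(\gamma(S))\le r(S)+e\quad\Longrightarrow\quad u(\gamma(0))\le r(0)+e+Ch|\log h| .
\end{equation}
From now on the constants may depend on the arc. For $s\in[0,S]$ and a node $x\in\overline\Gamma$, put $z=x-\gamma(s)$ and $\rho=S-s+h$. We claim that
\begin{equation}\label{barrier}
u(x)\le r(s)-\dot\gamma(s)\cdot z+e+\Lambda\frac{|z|^2}\rho+\Lambda'h\Big(1+\log\frac\rho h\Big),
\end{equation}
where first $\Lambda$ and then $\Lambda'$ are chosen large. Interpolating \eqref{barrier} at $\gamma(0)$, with $s=0$, gives \eqref{arc}.

Let $\lambda\ge0$ be one of the affine inequalities defining $\overline\Gamma$. The function $\lambda\circ\gamma$ is analytic on $[0,S]$, and it is either identically zero or positive on $(0,S)$. In the second case, $(\log\lambda\circ\gamma)'\ge-C/(S-s)$. Hence there is $\kappa\ge2$ such that
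\begin{equation}\label{inside}
\lambda(\gamma(s+\tau))\ge(1-\kappa\tau/\rho)\,\lambda(\gamma(s))\qquad\text{if }\rho\ge2h,\ 0\le\kappa\tau\le\rho/2 .
\end{equation}
Set $\xi=\kappa z/\rho$ and fix a large constant $C_1$. If $|\xi|\ge\bar f/4$ or $\rho\le C_1h$, then \eqref{barrier} follows from \eqref{lip}. Otherwise, by continuity, there is $\tau\in[ch,Ch]$ such that the point
\[
x'=\gamma(s+\tau)+(1-\kappa\tau/\rho)\,z
\]
satisfies $|x'-x|=hb_j(x)$. By \eqref{inside}, $x'\in\overline\Gamma$, so the step from $x$ to $x'$ is allowed in \eqref{scheme}.

Arguing by backward induction over intervals of length $ch$, we may assume \eqref{barrier} at time $s+\tau$. Interpolating it at $x'$, we get $u(x')\le r'+B$, where
\[
r'=r(s+\tau)-\dot\gamma(s+\tau)\cdot(z-\tau\xi),\qquad
B=e+\Lambda\frac{(1-\kappa\tau/\rho)^2|z|^2+\dx^2}{\rho-\tau}+\Lambda'h\Big(1+\log\frac{\rho-\tau}h\Big).
\]
Since $B\ge0$, the scheme gives
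\[
u(x)\le B+r'+|x'-x|\,f_j(x,r')\le B+r'+\frac{|x'-x|^2}{2\tau}+\tau V(x,r').
\]
We expand the right-hand side, using $x'-x=\tau(\dot\gamma(s)-\xi)+O(\tau^2)$. The terms linear in $\xi$ cancel. The other terms of order $\tau$ which are constant or linear in $z$ vanish by \eqref{EL}. Therefore
\[
u(x)\le r(s)-\dot\gamma(s)\cdot z+B+C\tau\frac{|z|^2}{\rho^2}+C\tau^2 .
\]
Finally,
\[
\frac{(1-\kappa\tau/\rho)^2}{\rho-\tau}\le\frac1\rho-\frac\tau{\rho^2},\qquad\log(\rho-\tau)\le\log\rho-\frac\tau\rho .
\]
For large $\Lambda$, the first inequality absorbs $C\tau|z|^2/\rho^2$. For large $\Lambda'$, the second one absorbs $C\tau^2+\Lambda\dx^2/(\rho-\tau)$. This proves \eqref{barrier}.
\end{proof}

\section{Examples and comments}\label{sec:examples}
The following two minimum time problems, both with $c_j=1$, show that neither isotropy nor analyticity can be dropped from Theorem \ref{main}.

\medskip
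\noindent{\bf Example 1.} We stratify $\R^3$ by the coordinate planes and take $\{x_3=0\}$ as target. In an octant where $x_1$ and $x_2$ have signs $\sigma_1$ and $\sigma_2$, the dynamics is
\[
\dot x=(a_1,a_2,0)+a_3\,(2\sigma_2-\sigma_1,\,-2\sigma_1-\sigma_2,\,1),\qquad|a|\le1 .
\]
On the other strata we take convex combinations of the adjacent dynamics, as in \cite{CC}. The data are piecewise constant, and the velocity set in each octant is an ellipsoid centered at the origin.

From the point $(0,1,-1)$ the arrival time is at least $1$, with equality only if $a=(0,0,1)$ is always used. In that case $(x_1,x_2)$ follows a spiral of Filippov's type \cite{Fi}. It crosses the half-axes transversally, while $|x_1|+|x_2|$ decreases at rate $2$ and is divided by $3$ in each quadrant. The optimal trajectory thus changes octant infinitely many times before $t=1/2$. It then continues along the $x_3$-axis at unit speed, because the four horizontal velocities sum to zero.

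\medskip
\noindent{\bf Example 2.} Let $\psi\in C_c^\infty(\R)$ be small in $C^2$ and change sign infinitely often. Let $\chi\in C_c^\infty(\R)$ be equal to $1$ on $[-1,1]$, and set
\[
\phi(x)=x_1+\int_0^{x_1}\psi'(s)^2ds+\chi(x_2)\,\psi'(x_1)\,(x_2-\psi(x_1)).
\]
Then $D\phi$ is uniformly close to $(1,0)$, and $D\phi=(1,\psi')$ on the graph of $\psi$. We stratify $\R^2$ by the line $\{x_2=0\}$ and a target point on it, to the right of the support of $\psi$. We use the smooth isotropic speed $1/|D\phi|$ on all the strata.

The travel time is at least the increment of $\phi$, with equality only along the integral curves of $D\phi$. From a point of the line to the left of the support of $\psi$, the only optimal path is therefore the graph of $\psi$. It changes stratum infinitely many times.

\begin{rem}
Theorem \ref{main} does not bound the number of switchings uniformly with respect to the initial point. For this reason we do not claim that the constant $C_x$ in Theorem \ref{error} is locally bounded. The theorem also leaves open the behavior of a trajectory as it reaches $\{f=0\}$ when \eqref{moving} fails, for instance at a smooth minimum of the running cost. Finally, stratifications with cusps are excluded by [H0].
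\end{rem}

\end{document}
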